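# A SHORT PROOF OF NAZARETH'S VARIATIONAL PRINCIPLE FOR VARIABLE METRIC UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a positive definite inverse hessian approximation satisfies the quasi-Newton relation on the previous step, and that the current step has positive curvature and is orthogonal to the previous gradient change. Nazareth showed that the BFGS and DFP updates, each in a suitable norm, then violate the previous relation least among the updates of the Broyden class. We obtain both statements as equality cases of one Cauchy–Schwarz inequality. The same proof gives optimality among all symmetric matrices that satisfy the current quasi-Newton relation.

## 1. Introduction

A variable metric method for minimizing $f(x)$, $x \in R^n$, maintains an approximation $H$ to the inverse hessian. After a step $\delta x$ with gradient change $\delta g$, it replaces $H$ by a symmetric matrix that satisfies the quasi-Newton relation, that is, by a member of

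$$Q = \{\bar H : \bar H = \bar H^T,\ \bar H\delta g = \delta x\}. \tag{1.1}$$

We write $W>0$ when $W$ is symmetric positive definite, and we then put $\|v\|_W = (v^TWv)^{1/2}$. Let $H>0$ and $\delta x^T\delta g>0$, and set $\rho = 1/\delta x^T\delta g$. The BFGS update is

$$H_+^B = (I-\rho\,\delta x\,\delta g^T)H(I-\rho\,\delta g\,\delta x^T) + \rho\,\delta x\,\delta x^T, \tag{1.2}$$

and the DFP update, of Davidon, 1959, and Fletcher & Powell, 1963, is

$$H_+^D = H - \frac{H\delta g\,\delta g^TH}{\delta g^TH\delta g} + \rho\,\delta x\,\delta x^T. \tag{1.3}$$

The class of Broyden, 1970, consists of the matrices

$$H_+^\beta = H_+^B + \beta ww^T, \qquad w = H\delta g - \rho(\delta g^TH\delta g)\,\delta x, \qquad \beta\in R. \tag{1.4}$$

It contains (1.2) at $\beta=0$ and, as one sees on multiplying out, (1.3) at $\beta=-1/\delta g^TH\delta g$. It lies in $Q$, because $(I-\rho\,\delta g\,\delta x^T)\delta g=0$ and $w^T\delta g=0$. We need nothing about the class beyond these familiar inclusions.

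The classical variational principles, surveyed by Dennis & Moré, 1977, select an update by making the change in the matrix small. Nazareth, 1983, 1984, considered instead the previous step $\delta x_-$ and its gradient change $\delta g_-$, and posed the problem

$$\min\{\|\bar H\delta g_- - \delta x_-\|_W : \bar H \text{ of the form (1.4)}\}. \tag{1.5}$$

His main result, Theorem 2.2 of the 1983 paper, assumes $H\delta g_-=\delta x_-$ and $\delta x^T\delta g_-=0$. It identifies weights $W$ for which the BFGS and DFP updates solve (1.5). Mifflin & Nazareth, 1994, later derived a self-complementary member of the Broyden class from a principle of this kind. Other updates that fit earlier quasi-Newton relations approximately are studied by Gratton, Malmedy & Toint, 2013, by Boutet, Haelterman & Degroote, 2021, and by Scieur et al., 2021.

Our proof of Nazareth's theorem rests on one observation: the inner product of $\delta g$ with the residual $\bar H\delta g_- - \delta x_-$ is the same for every $\bar H\in Q$. Section 2 gives the proof, and Section 3 compares it with the original.

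## 2. Proof of the Variational Principle

We first ask how nearly a member of $Q$ can satisfy a second quasi-Newton relation. It is known that it can do so exactly only if $\delta x^T\delta g_-=\delta g^T\delta x_-$, see Nazareth, 1983, and Schnabel, 1983. The symmetry argument behind this fact also bounds the error from below.

**Theorem 2.1:** Let $W>0$ and $\delta g\neq0$. For every $\bar H\in Q$, the residual $r=\bar H\delta g_- - \delta x_-$ satisfies

$$\|r\|_W \ \ge\ \frac{|\delta x^T\delta g_- - \delta g^T\delta x_-|}{(\delta g^TW^{-1}\delta g)^{1/2}}, \tag{2.1}$$

with equality if and only if $r$ is a multiple, possibly zero, of $W^{-1}\delta g$.

**Proof:** Since $\delta g^T\bar H=\delta x^T$, we have $\delta g^Tr=\delta x^T\delta g_- - \delta g^T\delta x_-$. Thus (2.1), with its case of equality, is the Cauchy–Schwarz inequality for the vectors $W^{-1}\delta g$ and $r$ in the inner product $u^TWv$. □

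The right-hand side of (2.1) does not involve $\bar H$, so any update that gives equality is optimal.

**Theorem 2.2:** Suppose that $H>0$, $H\delta g_-=\delta x_-$, $\delta x^T\delta g>0$ and $\delta x^T\delta g_-=0$. Then $\|\bar H\delta g_- - \delta x_-\|_W$ is minimized over $Q$, and hence over the Broyden class, by:

(i) the BFGS update, when $W=\tilde H^{-1}$ for any $\tilde H>0$ with $\tilde H\delta g=\delta x$;

(ii) the DFP update, when $W=H^{-1}$.

**Proof:** Apply (1.2) and (1.3) to $\delta g_-$. Since $\delta x^T\delta g_-=0$ and $H\delta g_-=\delta x_-$,

$$H_+^B\delta g_- - \delta x_- = -\frac{\delta g^T\delta x_-}{\delta g^T\delta x}\,\delta x, \qquad H_+^D\delta g_- - \delta x_- = -\frac{\delta g^T\delta x_-}{\delta g^TH\delta g}\,H\delta g. \tag{2.2}$$

The vector $W^{-1}\delta g$ is $\delta x$ in case (i) and $H\delta g$ in case (ii). In both cases, therefore, equality holds in (2.1). □

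## 3. Discussion

The hypotheses of Theorem 2.2 are exactly Nazareth's, and its conclusion for the Broyden class is his theorem. As he noted, the orthogonality hypothesis holds when the previous line search is exact and $\delta x$ is a multiple of $Hg$, where $g$ is the gradient at the end of that search. Indeed $g^TH\delta g_-=g^T\delta x_-=0$ in that case.

The proof in Nazareth, 1983, is already elementary, and the two evaluations (2.2) are his. He goes on to compare each update with its competitors. For (i), he writes the Broyden class as a line through $H_+^B$, computes the residual of a general member, checks that the BFGS residual is orthogonal to $w$ in the metric $\tilde H^{-1}$, and concludes by Pythagoras' theorem. For (ii), he rewrites the class as a line through $H_+^D$ and repeats these steps in the metric $H^{-1}$.

Here both comparisons are replaced by the two-sentence proof of Theorem 2.1, which uses no update formula. No competing residual has to be computed, and neither $\beta$ nor $w$ occurs in Section 2. This also explains the stronger conclusion: a competitor enters only through its symmetry and the current quasi-Newton relation.

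The optimal values can be read from (2.1). In cases (i) and (ii) they are, respectively,

$$\frac{|\delta g^T\delta x_-|}{(\delta g^T\delta x)^{1/2}} \qquad\text{and}\qquad \frac{|\delta g^T\delta x_-|}{(\delta g^TH\delta g)^{1/2}}. \tag{3.1}$$

The first does not depend on $\tilde H$. Under the hypotheses of Theorem 2.2, the BFGS update therefore remains optimal even if each competitor is measured with its own weight of type (i).

We know of no earlier proof along these lines. Our comparison is with the full text of Nazareth, 1983. We have seen only the abstracts of its journal version and of Mifflin & Nazareth, 1994, and so we claim no priority for the extension to $Q$ or for (3.1).
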